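# ON THE LEAST DISTORTION OF DIFFERENTIATED RETRACTIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close the differential of a retraction can be to an isometry over a geodesic ball of radius $r$ smaller than the injectivity radius. On a symmetric space of nonnegative sectional curvature with maximum $\kappa>0$, we prove that the least distortion is exactly $\sqrt\kappa r/\sin(\sqrt\kappa r)$ when $\sqrt\kappa r\le\pi/2$, and that the exponential mapping attains it. In compact rank one the bound $\pi/2$ is not needed. On an arbitrary manifold, we give a variational formula for the leading term of the least distortion as $r\to0$, and we characterize the points at which the exponential mapping attains this term. On the Stiefel manifold $\mathrm{St}(p,n)$ with the Euclidean metric and $2\le p\le n-2$, the least distortion is $1+r^2/4+o(r^2)$. A retraction that uses one polar decomposition attains it to this order.

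*2020 Mathematics Subject Classification.* 53C35 · 53B20 · 65K10 · 90C48.

*Key words and phrases.* Retraction; isometric vector transport; locking condition; distortion; symmetric spaces; Stiefel and Grassmann manifolds.

## 1. Introduction

Optimization methods on a Riemannian manifold move along a retraction $R_x$ and compare tangent vectors by means of a vector transport [1]. Quasi-Newton methods make two demands on the transport. It should be isometric, so that Hessian approximations keep their spectrum. It should also agree with the differentiated retraction $\mathrm DR_x(\eta)$, which is the map seen by the line search; see [8, 15]. The locking condition of Huang, Gallivan and Absil [8] asks for agreement, up to scale, only in the direction $\eta$. In their analysis of a nonmonotone multiobjective quasi-Newton method, Li and Krishan Lal [12, Remark 2.6] require agreement in every direction, and they name the Stiefel and Grassmann manifolds as examples. This stronger requirement makes $R_x$ a local isometry, so it holds exactly only on flat manifolds. We ask how nearly it can hold, and which retraction comes closest.

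The differentials of particular retractions have been estimated by several authors; see [11] for the exponential mapping and [9] for the conditioning of some Stiefel retractions. Bounds valid for all retractions belong to cartography. Milnor [14] proved that the azimuthal equidistant projection has the least distortion among maps of a cap of $S^2$. Kloeckner [10] obtained lower bounds in all dimensions by comparison with spaces of constant curvature, assuming a lower bound on the Ricci curvature. Such a comparison loses much on matrix manifolds. On the Grassmannian of $p$-planes in $\mathbb R^n$, $2\le p\le n-2$, the constant curvature model with the same Ricci curvature has curvature $(n-2)/(p(n-p)-1)$, whereas the relevant number turns out to be $2$. Maor and Shachar [13] found the asymptotics of the least mean-square distortion of small balls. For that measure the exponential mapping is not optimal.

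Motivated by these works, we study the least uniform distortion $\Delta(x,r)$ of a retraction that parametrizes the closed ball $B(x,r)$, where $r<\operatorname{inj}(x)$. Our results are the following.

First, let $M$ be a symmetric space of nonnegative curvature with maximal sectional curvature $\kappa>0$. We prove that
$$\Delta(x,r)=\frac{\sqrt\kappa\,r}{\sin(\sqrt\kappa\,r)}\qquad\text{if }\sqrt\kappa\,r\le\frac\pi2 ,$$
and for all $r<\operatorname{inj}(x)$ if $M$ is compact of rank one. This extends Milnor's theorem to projective spaces, Grassmannians and compact Lie groups with bi-invariant metrics, for all radii up to the convexity radius. In the same range it gives the exact least error in the requirement of [12]. Some restriction on $r$ is necessary in higher rank, but we do not determine the largest admissible one.

Second, on every Riemannian manifold we show that $\Delta(x,r)=1+N_xr^2/6+o(r^2)$, where $N_x$ is given by a convex variational problem involving the curvature tensor at $x$. The exponential mapping attains this leading term if and only if the sectional curvatures at $x$ do not change sign or the extremal planes satisfy a balance condition. In dimension three it fails to do so whenever both signs occur.

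Third, we show that the Euclidean Stiefel manifold with $2\le p\le n-2$ is balanced, although its curvature takes both signs. This gives $\Delta(X,r)=1+r^2/4+o(r^2)$. The polar retraction has distortion $1+r^2+O(r^3)$, and a simple correction makes it optimal to leading order.

Section 2 fixes the notation. Section 3 contains a degree argument and a length estimate for circles in symmetric spaces. Section 4 gives the exact results. Section 5 treats small balls and the Stiefel manifold.

## 2. Preliminaries from Riemannian geometry

Throughout, $M$ is a Riemannian manifold of dimension $d\ge2$, $x\in M$, and $0<r<\operatorname{inj}(x)$. We write $B=B(x,r)$ for the closed geodesic ball, and $\mathbb B$, $\mathbb S$ for the closed unit ball and the unit sphere of $T_xM$. The Jacobi operator of $u\in T_xM$ is the symmetric operator $J_u$ with
$$\langle J_u\xi,\xi\rangle=K(u,\xi)\,\big(\|u\|^2\|\xi\|^2-\langle u,\xi\rangle^2\big),$$
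where $K$ is the sectional curvature.

**Definition 2.1.** A *retraction* at $x$ is a smooth map $R_x$ from a neighborhood of $0\in T_xM$ to $M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. It *parametrizes* $B$ if it maps a compact set $U\ni0$ diffeomorphically onto $B$. In this case its *distortion* and its *locking defect* are
$$\operatorname{dis}(R_x,r)=\frac{\max_{\eta\in U}\sigma_{\max}(\mathrm DR_x(\eta))}{\min_{\eta\in U}\sigma_{\min}(\mathrm DR_x(\eta))},\qquad
\operatorname{def}(R_x,r)=\max_{\eta\in U}\min_{\mathcal T}\|\mathrm DR_x(\eta)-\mathcal T\|.$$
Here $\sigma$ denotes singular values, $\mathcal T$ ranges over the linear isometries $T_xM\to T_{R_x(\eta)}M$, and the norm is the operator norm. We let $\Delta(x,r)$ be the infimum of $\operatorname{dis}(R_x,r)$ over all retractions that parametrize $B$.

The locking defect is the largest value of $|\sigma-1|$ over the singular values of $\mathrm DR_x$ on $U$. It vanishes exactly when the requirement of [12] can be met on $U$.

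A *chart* is a smooth embedding $\varphi:B\to T_xM$. Its distortion is the same quotient of singular values, and it is unchanged by similarities of $T_xM$. The inverses of retractions that parametrize $B$ are the charts with $\varphi(x)=0$ and $\mathrm D\varphi(x)=\mathrm{id}$, and inversion preserves distortion. Our lower bounds hold for all charts.

**Remark 2.2.** For objectives $f_1,\dots,f_m$, the criticality measure of [12] with identity Hessian approximations is
$$\tau=-\tfrac12\operatorname{dist}\big(0,\operatorname{conv}\{\operatorname{grad}f_i\}\big)^2.$$
Passing to the pullbacks $f_i\circ R_x$ applies $\mathrm DR_x(\eta)^*$ to every gradient. This multiplies $\tau$ by a factor in $[\sigma_{\min}^2,\sigma_{\max}^2]$, and both ends occur for suitable objectives. So $\Delta(x,r)^2$ is the infimum, over retractions, of the worst-case ratio of two such factors on $B$.

We recall some standard facts; see [7]. Let $M$ be a symmetric space with $0\le K\le1$. There is a Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$ with $\mathfrak p=T_xM$ and
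$$[\mathfrak k,\mathfrak k]\subset\mathfrak k,\qquad[\mathfrak k,\mathfrak p]\subset\mathfrak p,\qquad[\mathfrak p,\mathfrak p]\subset\mathfrak k.$$
It carries an ad-invariant inner product that extends the metric and makes $\mathfrak k\perp\mathfrak p$, and $J_u=-\mathrm{ad}_u^2|_{\mathfrak p}$. Thus $\langle J_u\xi,\xi\rangle=\|[u,\xi]\|^2$. For $u\in\mathfrak p$, the operator $\mathrm{ad}_u$ is skew and interchanges $\mathfrak k$ and $\mathfrak p$, so $\|\mathrm{ad}_u\|\le\|u\|$ on all of $\mathfrak g$. For $u\in\mathbb S$, the Jacobi equation gives
$$\|\mathrm D\exp_x(ru)[\xi]\|^2=\Big\langle\frac{\sin^2(r\sqrt{J_u})}{r^2J_u}\,\xi,\xi\Big\rangle. \tag{2.1}$$

We also use the rigidity theorem of Friesecke, James and Müller.

**Lemma 2.3** ([4, Theorem 3.1]). There is a constant $C$ such that for every $\Phi\in W^{1,2}(\mathbb B,\mathbb R^d)$, some $Q\in SO(d)$ satisfies
$$\|\mathrm D\Phi-Q\|_{L^2}\le C\,\|\operatorname{dist}(\mathrm D\Phi,SO(d))\|_{L^2}.$$

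## 3. Auxiliary results

Part (i) of the first lemma is Milnor's lifting argument [14]. Part (ii) is a parity argument of Borsuk–Ulam type.

**Lemma 3.1.** Let $\varphi$ be a chart with $\varphi(x)=0$ whose differential has all its singular values in $[1,L]$. Let $\iota$ be either $-\mathrm{id}$ or the reflection of $T_xM$ in a hyperplane.

(i) We have $\|\varphi\|\ge r$ on $\partial B$. If $\|\varphi(\exp_x re)\|=r$ for some $e\in\mathbb S$, then $\varphi(\exp_x te)=(t/r)\,\varphi(\exp_x re)$ for $0\le t\le r$.

(ii) There is $u\in\mathbb S$ such that every curve $\gamma$ in $\partial B$ from $\exp_x(ru)$ to $\exp_x(r\iota u)$ satisfies $L\,l(\gamma)\ge\pi r$, where $l$ denotes length. If equality holds, then $\|\varphi\|=r$ along $\gamma$.

*Proof.* (i) Let $q$ be a point of $\varphi(\partial B)$ nearest to $0$. The boundary of $\varphi(B)$ lies in $\varphi(\partial B)$, so the segment $[0,q]$ lies in $\varphi(B)$. Parametrize it by arc length. Its preimage joins $x$ to $\partial B$ with speed at most $1$, so $\|q\|\ge r$. If $\|q\|=r$, this preimage is the unique minimizing geodesic to $\varphi^{-1}(q)$, with unit speed.

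(ii) Put $\Phi(u)=\varphi(\exp_x ru)/\|\varphi(\exp_x ru)\|$. Letting the radius shrink to zero gives a homotopy from $\Phi$ to $u\mapsto\mathrm D\varphi(x)u/\|\mathrm D\varphi(x)u\|$. Hence $\Phi:\mathbb S\to\mathbb S$ has degree $\pm1$.

Suppose that $\Phi(\iota u)\ne-\Phi(u)$ for all $u$. Then $\Phi$ is homotopic to the smooth $\iota$-invariant map
$$\Psi=\frac{\Phi+\Phi\circ\iota}{\|\Phi+\Phi\circ\iota\|}.$$
Any fixed point of $\iota$ on $\mathbb S$ is a critical point of $\Psi$. So the preimage of a regular value consists of pairs $\{u,\iota u\}$, and $\Psi$ has even degree. This is a contradiction.

Choose $u$ with $\Phi(\iota u)=-\Phi(u)$. Write $\varphi\circ\gamma=\varrho\,\omega$ with $\varrho\ge r$ and $\omega\in\mathbb S$. The curve $\omega$ joins antipodal points, so
$$L\,l(\gamma)\ge\int\sqrt{\varrho'^2+\varrho^2\|\omega'\|^2}\ge r\int\|\omega'\|\ge\pi r .$$
Equality forces $\varrho\equiv r$. □

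In the rest of this section, $M$ is a symmetric space with $K\ge0$ and $\max K=1$. We call a plane $P\subset\mathfrak p$ *maximal* if $K(P)=1$. Such planes are tangent to the spheres of Helgason [6].

Let $e,f$ be an orthonormal basis of a maximal plane and put $Z=[e,f]$, so that $\|Z\|=1$. Maximality gives $J_ef=f$ and $J_fe=e$, that is,
$$[e,f]=Z,\qquad[Z,e]=f,\qquad[f,Z]=e.$$
These vectors span a copy of $\mathfrak{su}(2)$. Since $\|\mathrm{ad}_e\|\le1$, only the spins $0,\frac12,1$ occur in its representation on $\mathfrak g$. Hence $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_{1/2}\oplus\mathfrak g_1$, where $\mathfrak g_j$ is the eigenspace of
$$-(\mathrm{ad}_e^2+\mathrm{ad}_f^2+\mathrm{ad}_Z^2)$$
for the eigenvalue $j(j+1)$. This symmetric operator preserves $\mathfrak p$, so we get an orthogonal decomposition $\mathfrak p=\mathfrak p_0\oplus\mathfrak p_{1/2}\oplus\mathfrak p_1$. It depends only on $P$, and $P\subset\mathfrak p_1$.

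The vectors $e,f,Z$ commute with $\mathfrak g_0$. On $\mathfrak g_{1/2}$ we have the quaternion relations
$$\mathrm{ad}_e^2=\mathrm{ad}_f^2=\mathrm{ad}_Z^2=-\tfrac14,\qquad\mathrm{ad}_e\mathrm{ad}_f=\tfrac12\mathrm{ad}_Z. \tag{3.1}$$
The automorphism $\exp(2\pi\,\mathrm{ad}_Z)$ equals $-1$ on $\mathfrak g_{1/2}$ and $+1$ on $\mathfrak g_0\oplus\mathfrak g_1$.

**Lemma 3.2.** $\mathfrak p_1=\mathbb Re\oplus\ker(J_e-\mathrm{id})$.

*Proof.* The operator $J_e$ vanishes on $\mathfrak p_0$, equals $\frac14$ on $\mathfrak p_{1/2}$, and has eigenvalues $0$ and $1$ on $\mathfrak p_1$. It therefore suffices to exclude a unit vector $v\in\mathfrak p_1$ with $v\perp e$ and $[e,v]=0$.

For such a vector, $\|[f,v]\|^2+\|[Z,v]\|^2=2$. Each term is at most $1$, so both equal $1$. Put $v'=[Z,v]\in\mathfrak p$. Then $\langle v',f\rangle=\langle v,e\rangle=0$, and invariance gives
$$\langle[v,v'],Z\rangle=\|v'\|^2=1,\qquad\langle[e+v,f+v'],Z\rangle=\|f+v'\|^2=2.$$
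The two brackets have norms at most $1$ and $2$, respectively. So they equal $Z$ and $2Z$. Expanding the second gives $[e,v']+[v,f]=0$. The Jacobi identity gives $[e,v']=[[e,Z],v]=[v,f]$. Hence $[v,f]=0$, a contradiction. □

We next bound the function in (2.1) by a combination of a quadratic and a rational function. Define
$$q_1(s)=2-s+\tfrac49(1-s)^2,\qquad q_2(s)=2-s+\frac{2(1-s)^2}{3(1+2s)}=\frac32-\frac{1+2s}{3}+\frac{3}{2(1+2s)}.$$

**Lemma 3.3.** There is $\lambda\in(0,1)$ such that, for $0<r\le\pi/2$ and $0\le s\le1$,
$$\frac{\sin^2(r\sqrt s)}{s}\le\sin^2r\,\big[(1-\lambda)q_1(s)+\lambda q_2(s)\big].$$

*Proof.* Since $t\cot t$ decreases on $(0,\pi)$, the quotient $\sin(r\sqrt s)/\sin r$ is nondecreasing in $r$. So we may take $r=\pi/2$.

By Euler's product, $\cos^2(\pi\sqrt s/2)=(1-s)^2G(s)$, where
$$G(s)=\prod_{k=3,5,7,\dots}(1-s/k^2)^2.$$
We have $G(0)=1$ and $G(\frac14)=\frac89$. Interpolation at these two points gives
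$$G(s)=1-\tfrac49s+s(s-\tfrac14)E(s),\qquad E(s)=\iint_{\alpha,\beta\ge0,\ \alpha+\beta\le1}G''\big(\tfrac\alpha4+\beta s\big)\,d\alpha\,d\beta .$$
Consequently,
$$\frac{\sin^2(\pi\sqrt s/2)}{s}-q_1=(1-s)^2(\tfrac14-s)E(s),\qquad q_2-q_1=\frac{8(1-s)^2(\frac14-s)}{9(1+2s)}. \tag{3.2}$$

Let $(\beta_j)$ list the numbers $1/(k^2-s)$, $k=3,5,\dots$, each twice. On $[0,1]$ we have
$$\sum_j\beta_j\le2\sum_k\frac1{k^2-1}=\frac12.$$
Moreover, $G''=G\sum\beta_i\beta_j$ and $-G'''=G\sum\beta_i\beta_j\beta_l$, with sums over ordered tuples of distinct indices. Therefore $0<G''\le\frac14$ and $0\le-G'''\le\frac12G''$. It follows that $0<E\le\frac18$ and $E'\ge-\frac12E$. Hence
$$\big((1+2s)E\big)'\ge2E-\tfrac32E>0,$$
and so
$$(\tfrac14-s)(1+2s)E(s)\le\tfrac32(\tfrac14-s)E(\tfrac14).$$
By (3.2), the assertion holds with $\lambda=\frac{27}{16}E(\frac14)\in(0,1)$. □

The following estimate is the main step. It compares a circle in a maximal plane with its translates on the same sphere.

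**Lemma 3.4.** Let $P$ be maximal, and let $e(\theta)$ run through its unit circle at unit speed. Let $h\in\mathfrak p_{1/2}$, $z\in\mathfrak p_0$ and $\rho\ge0$ satisfy $\rho^2+\|h\|^2+\|z\|^2=1$. If $0<r\le\pi/2$, then the closed curve
$$\theta\mapsto\exp_x\big(r(\rho e(\theta)+h+z)\big),\qquad0\le\theta\le2\pi,$$
has length at most $2\pi\sin r$. The inequality is strict unless $\rho=1$.

*Proof.* Put
$$y=\rho e(\theta)+h+z,\quad f=e'(\theta),\quad c=\rho^2,\quad a=\|h\|^2,\quad b=1-c=a+\|z\|^2.$$
The vector $Z=[e,f]$ does not depend on $\theta$. By (2.1) and Lemma 3.3, the squared speed of the curve is at most
$$c\sin^2r\,\big[(1-\lambda)\langle q_1(J_y)f,f\rangle+\lambda\langle q_2(J_y)f,f\rangle\big]. \tag{3.3}$$
Since $[y,f]=\rho Z+[h,f]$, we have
$$\mu:=\langle J_yf,f\rangle=c+a/4.$$

*The term with $q_2$.* Put $W=[Z,y]=\rho f+[Z,h]$. Then $\|W\|^2=\mu$ and $\langle W,f\rangle=\rho$. For every $\xi\in\mathfrak p$,
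$$\langle W,\xi\rangle^2=\langle Z,[y,\xi]\rangle^2\le\langle J_y\xi,\xi\rangle.$$
Thus $J_y\succeq W\otimes W$. Inversion reverses the order of positive definite operators, so
$$\langle(\mathrm{id}+2J_y)^{-1}f,f\rangle\le\langle(\mathrm{id}+2W\otimes W)^{-1}f,f\rangle=1-\frac{2c}{1+2\mu}.$$
The arithmetic–geometric mean inequality now gives
$$\langle q_2(J_y)f,f\rangle\le3-\frac{1+2\mu}{3}-\frac{3c}{1+2\mu}\le3-2\rho .$$
Hence
$$c\,\langle q_2(J_y)f,f\rangle\le\rho^2(3-2\rho)\le1. \tag{3.4}$$

*The term with $q_1$.* Using (3.1), we compute
$$J_yf=\rho[Z,y]+[y,[f,h]]=\big(cf+J_hf\big)+\big(\tfrac32\rho[Z,h]+[z,[f,h]]\big).$$
The first group is fixed by $\exp(2\pi\,\mathrm{ad}_Z)$ and the second changes sign, so they are orthogonal. We also have
$$\langle J_hf,f\rangle=\frac a4,\qquad\|J_hf\|^2\le\frac{a^2}4,\qquad\|[Z,h]\|^2=\frac a4,\qquad\|[z,[f,h]]\|^2\le\frac{a\|z\|^2}4.$$
The cross term in the squared norm of the second group is linear in $f$, so its mean over $\theta$ is zero. Denoting this mean by a bar, we obtain
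$$\overline{\|J_yf\|^2}\le c^2+\frac{ca}2+\frac{a^2}4+\frac{9ca}{16}+\frac{a\|z\|^2}4=c^2+\frac{17}{16}ca+\frac{ab}4 .$$
Therefore
$$\overline{\|(\mathrm{id}-J_y)f\|^2}=1-2\mu+\overline{\|J_yf\|^2}\le b^2+\frac9{16}a-\frac{13}{16}ab\le b^2+\frac9{16}a.$$
Since $2-\mu=1+b-a/4$, the terms in $a$ cancel, and
$$c\,\overline{\langle q_1(J_y)f,f\rangle}\le(1-b)\big(1+b+\tfrac49b^2\big)\le1-b^3. \tag{3.5}$$

By (3.3)–(3.5), the mean squared speed is at most $(1-(1-\lambda)b^3)\sin^2r$. The Cauchy–Schwarz inequality completes the proof. □

## 4. Least distortion on symmetric spaces

In this section we determine the least distortion and the least locking defect.

**Theorem 4.1.** Let $M$ be a symmetric space with $K\ge0$ and $\max K=\kappa>0$, and let $r<\operatorname{inj}(x)$. Assume that $\sqrt\kappa\,r\le\pi/2$, or that $M$ is compact of rank one. Then
$$\Delta(x,r)=\operatorname{dis}(\exp_x,r)=\frac{\sqrt\kappa\,r}{\sin(\sqrt\kappa\,r)},$$
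and no chart of $B(x,r)$ has smaller distortion.

If $\sqrt\kappa\,r\le\pi/2$, then every minimizing retraction agrees with $\exp_x$ on the disc of radius $r$ in each plane of curvature $\kappa$. In compact rank one, the minimizer is then unique on $B(x,r)$.

*Proof.* Rescale so that $\kappa=1$. There is a conjugate point at distance $\pi$, so $r<\pi$. By (2.1), the singular values of $\mathrm D\exp_x$ on $r\mathbb B$ lie in $[\sin r/r,1]$, and both ends are attained. This gives the distortion of $\exp_x$.

Let $\varphi$ be a chart of distortion $L$. After a similarity, we may assume that $\varphi(x)=0$ and that its singular values lie in $[1,L]$.

*Case 1: $r\le\pi/2$.* Fix a unit vector $e$ in a maximal plane. Let $\iota$ be the reflection in $e^\perp$, and take $u$ from Lemma 3.1(ii). Choose a unit vector $f\in\ker(J_e-\mathrm{id})$ such that the component of $u$ in this eigenspace is a multiple of $f$. Then $P=\operatorname{span}(e,f)$ is maximal, and Lemma 3.2 gives
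$$u=u_P+h+z,\qquad u_P\in P,\quad h\in\mathfrak p_{1/2},\quad z\in\mathfrak p_0.$$
The curve of Lemma 3.4 with $\rho=\|u_P\|$ lies in $\partial B$. It passes through $\exp_x(ru)$ and $\exp_x(r\iota u)$. The shorter arc $\gamma$ between these points has length at most $\pi\sin r$. Hence
$$\pi r\le L\,l(\gamma)\le L\pi\sin r, \tag{4.1}$$
which is the required bound.

*Case 2: $M$ is compact of rank one.* Take $\iota=-\mathrm{id}$ and the corresponding $u$. The isotropy group is transitive on $\mathbb S$, so $u$ lies in a maximal plane. By (2.1), a half-circle of radius $r$ in this plane from $ru$ to $-ru$ has an image of length $\pi\sin r$. Again (4.1) holds.

Finally, suppose that $L=r/\sin r$ in Case 1. Then $l(\gamma)=\pi\sin r$, so Lemma 3.4 gives $u\in P$. The curve now has constant speed, so its two arcs have equal length only if $\iota u=-u$, that is, $u=\pm e$. By Lemma 3.1, $\varphi(\exp_xte)=t\,\mathrm D\varphi(x)e$ for $0\le t\le r$, and $\|\mathrm D\varphi(x)e\|=1$. If $\varphi$ is a positive multiple of the inverse of a retraction $R_x$, then the multiple is $1$ and $R_x(te)=\exp_x(te)$. This holds for every unit vector $e$ in a maximal plane. In rank one, these are all the unit vectors. □

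**Corollary 4.2.** Under the assumptions of Theorem 4.1, the infimum of the locking defect over all retractions that parametrize $B(x,r)$ is
$$\frac{\sqrt\kappa\,r-\sin(\sqrt\kappa\,r)}{\sqrt\kappa\,r+\sin(\sqrt\kappa\,r)}.$$

*Proof.* Take $\kappa=1$ and write $\Delta=r/\sin r$. A defect $\epsilon<1$ gives $\Delta\le(1+\epsilon)/(1-\epsilon)$. Hence $\epsilon\ge(\Delta-1)/(\Delta+1)$.

For the converse, let $c=2\Delta/(\Delta+1)$ and let $\delta>0$ be small. Choose a smooth function $s$ with $s(t)=t$ near $0$, $1\le s'\le c$, and $s'(t)=c$ for $t\ge\delta$. Put
$$R_x(\eta)=\exp_x\big(s(\|\eta\|)\,\eta/\|\eta\|\big).$$
At $\|\eta\|=t$ with $s=s(t)\le r$, the radial singular value is $s'(t)$, and the others lie in $[\sin s/t,\ s/t]$. All of them are at most $c$. We have $\sin s/t\ge1-O(\delta)$ for $t\le\sqrt\delta$, and $\sin s/t\ge c(1-\sqrt\delta)/\Delta$ for $t\ge\sqrt\delta$. Let $\delta\to0$ and note that $c-1=1-c/\Delta=(\Delta-1)/(\Delta+1)$. □

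**Remark 4.3.** For $M=S^2$, the distortion formula in Theorem 4.1 is Milnor's [14]. In higher rank it can fail near the cut locus. On $S^2\times\mathbb R$, the conformal map $(q,t)\mapsto e^tq\in\mathbb R^3$ shows that $\Delta(x,r)\le e^{2\pi}$ for all $r<\pi$, whereas $r/\sin r\to\infty$ as $r\to\pi$.

**Example 4.4.** Consider the Grassmannian of $p$-planes in $\mathbb R^n$, $2\le p\le n-2$, with its standard metric. Here $K\ge0$, $\kappa=2$, and the injectivity radius is $\pi/2$; see [3]. Thus
$$\Delta(x,r)=\frac{\sqrt2\,r}{\sin(\sqrt2\,r)}\qquad\text{for }r\le\frac{\pi}{2\sqrt2},$$
independently of $p$ and $n$. At $r=\pi/4$, every retraction that parametrizes the ball has distortion greater than $1.23$ and locking defect greater than $0.1$.

## 5. Least distortion on small balls

We now let $M$ be arbitrary. Let $\kappa_+=\max(0,\max K)$ and $\kappa_-=\max(0,-\min K)$, where the extrema are taken over planes in $T_xM$. For a smooth map $w:\mathbb B\to T_xM$, define
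$$H_w(u,\xi)=\langle J_u\xi,\xi\rangle+\langle\mathrm Dw(u)\xi,\xi\rangle,\qquad(u,\xi)\in\mathbb B\times\mathbb S,$$
and put
$$N_x=\inf_w\,\big(\max H_w-\min H_w\big).$$
If $u(\theta)$ is a unit-speed great circle of $\mathbb S$, then $u''=-u$, and integration by parts gives
$$\int_0^{2\pi}\langle\mathrm Dw(u)u',u'\rangle\,d\theta=\int_0^{2\pi}\langle w(u),u\rangle\,d\theta. \tag{5.1}$$

The compactness argument in the next proof follows the one used by Maor and Shachar [13] for the mean-square distortion.

**Theorem 5.1.** As $r\to0$,
$$\Delta(x,r)=1+\frac{N_x}{6}r^2+o(r^2),\qquad\operatorname{dis}(\exp_x,r)=1+\frac{\kappa_++\kappa_-}{6}r^2+O(r^3).$$
Moreover, $\max(\kappa_+,\kappa_-)\le N_x\le\kappa_++\kappa_-$.

*Proof.* Uniformly on $\mathbb B\times\mathbb S$, the expansion of the metric in normal coordinates reads
$$\|\mathrm D\exp_x(ru)[\xi]\|^2=1-\tfrac13r^2\langle J_u\xi,\xi\rangle+O(r^3). \tag{5.2}$$
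The range of $H_0$ is $[-\kappa_-,\kappa_+]$. This gives the formula for $\exp_x$ and the bound $N_x\le\kappa_++\kappa_-$.

Let $u(\theta)$ be the unit circle of a plane $P$. Since $\int_0^{2\pi}\langle w(0),u\rangle\,d\theta=0$, identity (5.1) yields
$$\frac1{2\pi}\int_0^{2\pi}\Big(H_w(u,u')-\int_0^1H_w(tu,u)\,dt\Big)d\theta=K(P).$$
Thus $N_x\ge|K(P)|$ for every $P$.

*Upper bound for $\Delta$.* Fix $w$ and let $c=\max H_w-\min H_w$. After adding a constant and a multiple of the identity to $w$, we may assume that $w(0)=0$ and $0\le H_w\le c$. Let $A=\mathrm Dw(0)$. For small $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|t\chi'(t)|\le\delta$. Put
$$\tilde w(u)=w(u)-\chi(\|u\|)Au.$$
Then $\mathrm D\tilde w(0)=0$. For $\|u\|\le\delta$ we have $H_{\tilde w}=(1-\chi)\langle A\xi,\xi\rangle+O(\delta)$, and $\langle A\xi,\xi\rangle=H_w(0,\xi)\in[0,c]$. So the oscillation of $H_{\tilde w}$ is at most $c+O(\delta)$.

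For small $r$, the formula
$$\varphi(\exp_xru)=r\big(u+\tfrac16r^2\tilde w(u)\big)$$
defines the inverse of a retraction. By (5.2), it stretches lengths by the factors $1+\frac16r^2H_{\tilde w}+O(r^3)$. Hence $\limsup_{r\to0}6(\Delta(x,r)-1)/r^2\le N_x$.

*Lower bound for $\Delta$.* Let $r_j\to0$, and let $\varphi_j$ be charts of $B(x,r_j)$ with distortion $1+\frac16cr_j^2+o(r_j^2)$. We must show that $N_x\le c$. Scale $\varphi_j$ so that its least singular value is $1$, and put $\Phi_j(u)=\varphi_j(\exp_xr_ju)/r_j$. After a reflection, $\operatorname{dist}(\mathrm D\Phi_j,SO(d))=O(r_j^2)$ uniformly. By Lemma 2.3 and the Poincaré inequality, we may compose with rigid motions so that
$$\Phi_j=\mathrm{id}+\tfrac16r_j^2w_j,$$
with $w_j$ bounded in $W^{1,2}$. Pass to a subsequence with weak limit $w$.

Fix $\xi\in\mathbb S$. The bounds on the singular values of $\varphi_j$ and (5.2) give, uniformly in $u$,
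$$-o(1)\le H_{w_j}(u,\xi)+\tfrac1{12}r_j^2\|\mathrm Dw_j(u)\xi\|^2\le c+o(1).$$
The quadratic term tends to $0$ in $L^1$. Therefore $0\le H_w(\cdot,\xi)\le c$ almost everywhere.

For $t<1$, mollify $u\mapsto w(tu)/t$ at a scale smaller than $1-t$. The result $\hat w$ is smooth on $\mathbb B$. Since $J_u$ is Lipschitz in $u$, the values of $H_{\hat w}$ lie within $O(1-t)$ of $[0,c]$, uniformly in $\xi$. Letting $t\to1$ gives $N_x\le c$. □

We call $\exp_x$ *asymptotically optimal* if $N_x=\kappa_++\kappa_-$. When $\kappa_+,\kappa_->0$, let $E_\pm$ be the set of orthonormal pairs $(u,\xi)$ with $K(u,\xi)=\pm\kappa_\pm$. We say that $M$ is *balanced at $x$* if there are probability measures $\nu_\pm$ on $E_\pm$ such that
$$\int\langle\mathrm Dw(u)\xi,\xi\rangle\,d\nu_+=\int\langle\mathrm Dw(u)\xi,\xi\rangle\,d\nu_-\qquad\text{for all smooth }w. \tag{5.3}$$

**Theorem 5.2.** If $\kappa_+\kappa_-=0$, then $\exp_x$ is asymptotically optimal. If $\kappa_+\kappa_->0$, it is asymptotically optimal if and only if $M$ is balanced at $x$.

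*Proof.* The first assertion follows from the bounds in Theorem 5.1. For the second, write $S_w=\langle\mathrm Dw(u)\xi,\xi\rangle$. The sets $E_+$ and $E_-$ are exactly the sets of maximum and minimum points of $H_0$.

If $H_w$ has smaller oscillation than $H_0$, then $\max_{E_+}S_w<\min_{E_-}S_w$. Since $S_{\mathrm{id}}=1$, we can then modify $w$ so that
$$S_w<0\ \text{on }E_+,\qquad S_w>0\ \text{on }E_-. \tag{5.4}$$
Conversely, if (5.4) holds, then by compactness $H_{tw}$ has smaller oscillation than $H_0$ for small $t>0$. So $\exp_x$ is asymptotically optimal exactly when (5.4) has no solution.

Balance clearly excludes (5.4). Now suppose that (5.4) has no solution. The subspace $\{(S_w|_{E_+},S_w|_{E_-})\}$ of $C(E_+)\times C(E_-)$ then misses the open convex cone $\{(\alpha,\beta):\alpha<0<\beta\}$. The Hahn–Banach and Riesz theorems give nonnegative measures $\nu_\pm$, not both zero, that satisfy (5.3). Taking $w=\mathrm{id}$ shows that they have equal mass, and we normalize them. □

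**Corollary 5.3.** Suppose that $\kappa_+\kappa_->0$, and that the maximum or the minimum of $K$ at $x$ is attained on a single plane. Then $\exp_x$ is not asymptotically optimal. In particular, for $d=3$ it is asymptotically optimal if and only if the sectional curvatures at $x$ do not change sign.

*Proof.* Suppose that the minimum is attained only on $P$; the other case is symmetric. Assume that (5.3) holds. For $w(u)=b(u)u$ with $b$ a smooth function, we have $S_w=b(u)$ on $E_\pm$. Hence $\nu_+$ and $\nu_-$ have the same first marginal, and $u\in P$ holds $\nu_+$-almost surely.

For $(u,\xi)\in E_+$ with $u\in P$, the vector $\xi$ is an eigenvector of $J_u$ with eigenvalue $\kappa_+$. The plane $P$ is spanned by eigenvectors of $J_u$ with eigenvalues $0$ and $-\kappa_-$. So $\xi\perp P$. If $w$ is the orthogonal projection onto $P^\perp$, the two sides of (5.3) equal $1$ and $0$, a contradiction.

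For $d=3$, the sectional curvature is the Rayleigh quotient of a symmetric operator on the three-dimensional space $\Lambda^2T_xM$. If it takes both signs, one of the two extreme eigenvalues is simple. □

We close with the Stiefel manifold in the metric used in [12, Example 6.6]. Matrix norms below are Frobenius norms, and $\operatorname{pol}(Y)=Y(Y^TY)^{-1/2}$.

**Theorem 5.4.** Let $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\}$ carry the metric $\operatorname{tr}(\xi^T\zeta)$, where $2\le p\le n-2$. Then
$$\Delta(X,r)=1+\tfrac14r^2+o(r^2).$$
Both the exponential mapping and the globally defined retraction
$$R_X(\eta)=\operatorname{pol}\big(X+\eta-\tfrac14X\eta^T\eta\big) \tag{5.5}$$
have distortion $1+\frac14r^2+O(r^3)$. The polar retraction $\operatorname{pol}(X+\eta)$ has distortion $1+r^2+O(r^3)$.

*Proof.* The second fundamental form is $\mathrm{II}(u,\xi)=-X\operatorname{sym}(u^T\xi)$. Put
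$$A(u,\xi)=\langle\mathrm{II}(u,u),\mathrm{II}(\xi,\xi)\rangle=\|\xi u^T\|^2,\qquad C(u,\xi)=\|\mathrm{II}(u,\xi)\|^2 .$$
For orthonormal $u,\xi$, the Gauss equation gives $K=A-C$. Here $0\le A\le1$ and
$$0\le C=\tfrac12\|u^T\xi\|^2+\tfrac12\operatorname{tr}\big((\xi u^T)^2\big)\le\tfrac12(1+A).$$
This recovers the bounds $-\frac12\le K\le1$ of Zimmermann and Stoye [17].

Choose unit-speed great circles $a(\alpha)$ in the unit sphere of $(\operatorname{range}X)^\perp$ and $b(\beta)$ in the unit sphere of $\mathbb R^p$. The matrices $u(\alpha,\beta)=a(\alpha)b(\beta)^T$ form a torus in $\mathbb S$. For the pair $(u,\partial_\alpha u)$ we find $A=1$ and $C=0$. For $(u,\partial_\beta u)$ we find $A=0$ and $C=\frac12$. Thus $\kappa_+=1$ and $\kappa_-=\frac12$, and these pairs lie in $E_+$ and $E_-$, respectively.

Let $\nu_\pm$ be their distributions when $(\alpha,\beta)$ is uniform. Both families of coordinate curves are great circles of $\mathbb S$. By (5.1), both sides of (5.3) equal the mean of $\langle w(u),u\rangle$ over the torus. So the manifold is balanced and $N_X=\frac32$. Theorem 5.1 gives the assertions about $\Delta$ and $\exp_X$.

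Now consider $R^t(\eta)=\operatorname{pol}(X+\eta+t\,\mathrm{II}(\eta,\eta))$. The map $\operatorname{pol}$ is the nearest-point projection, so $R^t$ is a retraction; see [2]. Near $X$, the manifold is a graph
$$y\mapsto X+y+\tfrac12\mathrm{II}(y,y)+O(\|y\|^3)$$
over its tangent space. The residual of the projection is normal to this graph. Hence the graph coordinate of $R^t(\eta)$ is
$$y(\eta)=\eta+(t-\tfrac12)V(\eta)+O(\|\eta\|^4),\qquad\text{where }\langle V(\eta),\xi\rangle=\langle\mathrm{II}(\eta,\eta),\mathrm{II}(\eta,\xi)\rangle.$$
This is a Taylor expansion of a smooth map, so it may be differentiated. We have $\langle\mathrm DV(\eta)\xi,\xi\rangle=A(\eta,\xi)+2C(\eta,\xi)$, and the normal part of the graph contributes $C(\eta,\xi)$ to the squared length. Thus, for unit $\xi$,
$$\|\mathrm DR^t(\eta)[\xi]\|^2=1+(2t-1)A(\eta,\xi)+(4t-1)C(\eta,\xi)+O(\|\eta\|^3).$$
Both $A$ and $C$ lie in $[0,\|\eta\|^2]$. Both equal $\|\eta\|^2$ when $\eta$ is parallel to $\xi=ab^T$. The preimage of $B(X,r)$ near $0$ lies between balls of radii $r\pm O(r^3)$. Taking $t=\frac14$ and $t=0$ gives the two stated distortions.

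It remains to check that the matrix in (5.5) always has full column rank. Suppose that it annihilates $v$, and put $\Omega=X^T\eta$, which is skew. The component orthogonal to the range of $X$ gives $\eta v=X\Omega v$. Hence $\eta^T\eta v=-\Omega^2v$. The remaining component then gives $(I_p+\frac12\Omega)^2v=0$, so $v=0$. □

**Remark 5.5.** Retractions obtained by projecting matrix polynomials were studied by Gawlik and Leok [5], who chose the coefficients to approximate the exponential mapping. In the family $R^t$ above, $t=\frac13$ reproduces the expansion (5.2). The choice $t=\frac14$ has the same least distortion to leading order. When $X^T\eta=0$, formula (5.5) reduces to the Cayley retraction [16].
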